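# The Price of Hindsight in Prediction-Powered Adaptive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered adaptive inference (PPAI) combines contextual bandit data with the predictions of a pretrained model. It fits a weight for the predictions and applies that weight to every past round. When the policy converges, this step has no first-order cost, and PPAI is at least as accurate as the labeled-only estimator. We determine its cost when the policy is only known to respect an exploration floor $\pi_{\min}$. Let $L=\log(1/\pi_{\min})$ and suppose that $k$ predictors are weighted. As $\pi_{\min}\to0$, the worst-case ratio of the asymptotic risk of PPAI to the labeled-only risk is $(\frac{k+2}{6}+o(1))L$. The smallest critical value valid under all policies has square $(\frac{2k}{3}+o(1))L$, whereas $(2+o(1))\log L$ suffices without predictions. The upper bounds come from a new self-normalized inequality for inverse-propensity-weighted martingales, and explicit batched policies attain both constants. Using each fitted weight only on the following round restores the no-harm guarantee under every policy.

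## 1. Introduction

Bandit experiments yield few labels, while contexts and model predictions are often plentiful. The PPAI estimator of Sargent et al. (2026) uses such predictions as a control variate. Its main attraction is safety. The weight on the predictions is chosen to minimize an estimated variance, and zero is an available weight, so a poor predictor should do no harm.

That guarantee is proved for policies that converge to a deterministic limit. Convergence can fail in ordinary situations, such as tied arms in a batched experiment (Zhang et al., 2020) or LinUCB under misspecification (Guo & Xu, 2025). For the labeled-only estimator, the consequences are limited. Its error is still a martingale to first order, so it may lose normality but remains asymptotically unbiased.

PPAI has an additional exposure. Its weight is fitted at the end of the experiment and depends on the propensities that were used. Those propensities may have reacted to the same noise that the weight now multiplies. We therefore ask: *how much can tuning the predictions in hindsight cost, if all we know about the policy is its exploration floor?*

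The paper makes three **contributions**, collected in Table 1.

1. (**Calibration**) Tuning $k$ predictors inflates the worst-case tail of the Wald statistic as much as $\pi_{\min}^{-k/3}$ unreported comparisons would. The exponent $k/3$ is exact (Theorem 3.4).
2. (**Risk**) The no-harm guarantee fails, and we find the worst-case loss with its leading constant (Theorem 3.6). For a single predictor, the risk ratio is $(\frac12+o(1))\log(1/\pi_{\min})$.
3. (**Repair**) A forward-tuned version is never worse than the labeled-only estimator. Under every policy, its risk equals the mean of the variance that PPAI reports (Theorem 3.7).

| Estimator | Worst-case risk ratio | Squared critical value valid for all policies |
|---|---|---|
| Labeled-only | $1$ | at most $(2+o(1))\log L$ |
| PPAI | $(\frac{k+2}{6}+o(1))L$ | $(\frac{2k}{3}+o(1))L$ |
| Forward-tuned | at most $1$ | at most $(2+o(1))\log L$ |

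*Table 1.* Here $L=\log(1/\pi_{\min})$. The horizon tends to infinity first, and then $\pi_{\min}\to0$ with $k$ fixed.

### 1.1. Related Work

**Prediction-Powered Inference.** Power tuning was introduced in PPI++ (Angelopoulos et al., 2024). Several weights arise when one stratifies (Fisch et al., 2024) or combines models (Cowen-Breen et al., 2026). For i.i.d. data, tuning has a finite-sample cost that vanishes asymptotically (Mani et al., 2025). The adaptive results of Sargent et al. (2026) and Kluger & Bates (2026) assume that the sampling rule converges. The cost studied here persists as the sample size grows.

**Inference without Policy Convergence.** Hadad et al. (2021), Bibaut et al. (2021) and Leiner et al. (2026) recover normality by reweighting rounds. These methods, like those of Waudby-Smith et al. (2024) and Li & Zhao (2026), fit their adjustments on past data only, and our repair borrows that device. We know of no earlier result that determines the worst-case cost of fitting the adjustment in hindsight.

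**Self-Normalized Martingales.** Our upper bounds use the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Existing vector bounds pay for a log-determinant or a log condition number (Whitehouse et al., 2023; Janz, 2026). In our setting the log-determinant can reach $(k+o(1))L$ even after normalization by the smallest eigenvalue, so it does not give the correct value $2kL/3$. Chen et al. (2026) obtain scale-invariant bounds under a related bounded-density condition, but do not address this constant.

Our lower bound adapts the feedback mechanism that makes adaptive least squares lose a logarithm (Lai & Wei, 1982; Lattimore, 2023; Khamaru et al., 2025). The new issue is that a bandit policy cannot choose its covariates. It can only reweight a fixed distribution, and this restriction determines the constants.

### 1.2. PPAI Background

Fix an action $a$, a score $g$ and a predictor $f$, and put $w_t=1_{\{A_t=a\}}/\pi_t(a)$. Given $T$ bandit rounds and $N$ unlabeled contexts $\tilde X_j$, PPAI solves

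$$\frac1T\sum_{t=1}^T w_t\,g(X_t,Y_t;\theta)-\lambda\Big[\frac1T\sum_{t=1}^T w_t\,g(X_t,f(X_t);\theta)-\frac1N\sum_{j=1}^N g(\tilde X_j,f(\tilde X_j);\theta)\Big]=0. \tag{1}$$

The choice $\lambda=0$ gives the labeled-only estimator. Sargent et al. (2026) choose $\lambda$ to minimize the trace of the estimated covariance. Under policy convergence, this weight has a deterministic limit and the estimator is asymptotically normal.

## 2. Problem Setting

Contexts and potential outcomes are i.i.d. across rounds. In round $t$:

1. A context $X_t$ arrives.
2. The action $A_t$ is drawn from a policy that may depend on $X_t$, the history $\mathcal H_{t-1}$ and the horizon $T$. We write $\pi_t(a)=\pi_t(a\mid X_t,\mathcal H_{t-1})$.
3. The reward $Y_t=Y_t(A_t)$ and $N/T$ fresh, independent unlabeled contexts enter the history.

Unlabeled data also arrive in this way in the experiments of Sargent et al. (2026). We assume $T/N\to r\in[0,1]$.

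We use the possibly misspecified least squares score $g(x,y;\theta)=\phi(x)(y-\phi(x)^\top\theta)$. The target is a contrast $c^\top\theta^*$, where $\mathbb E g(X,Y(a);\theta^*)=0$. The case $\phi\equiv1$, $c=1$ is the mean reward of arm $a$.

Given predictors $f_1,\dots,f_k$, define $\Delta_{t,0}(\theta)=w_tg(X_t,Y_t;\theta)$ and

$$\Delta_{t,i}(\theta)=w_tg(X_t,f_i(X_t);\theta)-\frac TN\sum_{j\in\text{round }t}g(\tilde X_j,f_i(\tilde X_j);\theta),\qquad 1\le i\le k.$$

For $\lambda\in\mathbb R^k$, let $\hat\theta_T(\lambda)$ solve

$$\sum_{t=1}^T\Big[\Delta_{t,0}(\theta)-\sum_{i=1}^k\lambda_i\Delta_{t,i}(\theta)\Big]=0. \tag{2}$$

For $k=1$ this is (1).

Let $J=\mathbb E\,\phi(X)\phi(X)^\top$. The vectors $D_t=(c^\top J^{-1}\Delta_{t,i}(\theta^*))_{i=0}^k$ are martingale differences. Set

$$S_T=\frac1{\sqrt T}\sum_{t\le T}D_t,\qquad \Sigma_t=\mathbb E[D_tD_t^\top\mid\mathcal H_{t-1}],\qquad V_t=\frac1t\sum_{s\le t}\Sigma_s .$$

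Let $\hat V_t$ be $t^{-1}\sum_{s\le t}D_sD_s^\top$ with $\theta^*$ replaced by the labeled-only estimate at time $t$ and $J$ by $t^{-1}\sum_{s\le t}w_s\phi(X_s)\phi(X_s)^\top$.

Write $\omega(\lambda)=(1,-\lambda^\top)^\top$. For a positive definite matrix $V$ with scalar top-left block $v$, put

$$V=\begin{pmatrix}v&\beta^\top\\ \beta&W\end{pmatrix},\qquad \lambda(V)=W^{-1}\beta,\qquad R(V)=\min_\lambda\,\omega(\lambda)^\top V\omega(\lambda).$$

The minimum is attained at $\lambda(V)$. The **PPAI estimator** is $\hat\theta_T(\hat\lambda_T)$, where $\hat\lambda_t=\lambda(\hat V_t)$, and its reported asymptotic variance is $R(\hat V_T)$. For one predictor and scalar $\theta$, this weight agrees up to $o_p(1)$ with that of Sargent et al. (2026), with their scores evaluated at a consistent estimate.

A **design** consists of a distribution, a target, predictors, and a sequence of horizons and policies along which $(S_T,V_T)$ converges in law to some $(S,V)$. Under the assumptions of Section 3, every sequence of policies has such a subsequence, by tightness. Split $S=(M,U)$ with $M$ scalar, and define

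$$\mathcal E=M-\lambda(V)^\top U,\qquad R=R(V),\qquad Z=\mathcal E/\sqrt R .$$

By Lemma B.1, $M$ and $\mathcal E$ are the limits of the $\sqrt T$-scaled errors of the labeled-only and PPAI estimators, and $Z$ is the limit of the PPAI Wald statistic. We call $\mathbb EM^2$ and $\mathbb E\mathcal E^2$ their **risks**.

### 2.1. Warm-Up: Two-Batch $\epsilon$-Greedy

Let $X=(I,H,\sigma)$ be uniform on $\{1,\dots,k\}\times\{\pm1\}^2$, and take $\phi\equiv1$ and $r=0$. Arm $a$ pays $H\sigma$ and the other arm pays $0$, so the arms have equal means in each cell $(I,H)$. The predictors are $f_i=\sigma1_{\{I=i\}}$, which amounts to tuning one weight per stratum.

The first half of the experiment is uniformly randomized. In the second half, each cell plays its empirically better arm with probability $1-\pi_{\min}$. Put

$$v_+=1+\frac1{2(1-\pi_{\min})},\quad v_-=1+\frac1{2\pi_{\min}},\quad \delta=\frac{v_--v_+}{v_-+v_+},\quad \kappa=\mathbb E|\mathcal N(0,1)|.$$

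**Proposition 2.1.** *In this design, $\mathbb E\mathcal E=\delta\kappa\sqrt{k/2}$ and*

$$\frac{\mathbb E\mathcal E^2}{\mathbb EM^2}=1-\frac{\delta^2}2+\frac{k\,\delta^2\kappa^2}{v_++v_-}.$$

*As $k\to\infty$, the asymptotic coverage of the PPAI Wald interval tends to zero, while that of the labeled-only interval tends to its nominal level.*

At the exploration rate $\epsilon=0.3$ simulated by Sargent et al. (2026), we have $\pi_{\min}=0.15$, and the ratio is about $0.893+0.0231k$. It exceeds one at five strata and two at fifty.

## 3. Main Results under General Policies

Write $K=1/\pi_{\min}\ge3$ and $L=\log K$. Let $G\in\mathbb R^{k+1}$ have entries

$$G_0=c^\top J^{-1}g(X,Y(a);\theta^*),\qquad G_i=c^\top J^{-1}g(X,f_i(X);\theta^*).$$

All designs are required to satisfy the following conditions.

**Assumption 3.1** (Exploration floor). $\pi_{\min}\le\pi_t(a)\le1-\pi_{\min}$ for all $t$.

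**Assumption 3.2** (Unconfoundedness). Given $(\mathcal H_{t-1},X_t)$, the action $A_t$ is independent of the potential outcomes of round $t$.

**Assumption 3.3** (Moments). The entries of $\phi\phi^\top$, $\phi Y(a)$ and $\phi f_i$ have finite fourth moments. The matrices $J$ and $\mathbb EGG^\top$ are nonsingular.

The upper bound in Assumption 3.1 is automatic when another arm obeys the same floor. Below, suprema range over all designs with $k$ predictors and floor $\pi_{\min}$, and $C_k$ denotes a constant that depends only on $k$.

**Theorem 3.4** (Calibration). *Let $Q=S^\top V^{-1}S$.*

*(i) For every design and every $x\ge1$,*

$$\mathbb P(Z^2\ge x)\le\mathbb P(Q\ge x)\le C_k\,(Lx)^{k+1}\,K^{k/3}\,e^{-x/2}. \tag{3}$$

*(ii) For fixed $z>0$, as $\pi_{\min}\to0$,*

$$\sup\,\mathbb P(Z^2\ge zL)=K^{-(z/2-k/3)_++o(1)} .$$

*If $z<2k/3$, the supremum tends to one.*

**Corollary 3.5.** *Fix $\alpha\in(0,1)$, and let $z_\alpha$ be the smallest number such that $\mathbb P(|Z|>z_\alpha)\le\alpha$ for all designs. Then $z_\alpha^2=(\frac{2k}3+o(1))L$.*

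Since $(\omega^\top S)^2\le Q\,\omega^\top V\omega$ for all $\omega$, the bound (3) covers any data-dependent weight that is bounded in probability. This includes clipped weights and the trace rule for vector parameters.

The cube root has a simple interpretation. To steer the weight, a policy singles out contexts on which reward and prediction have a chosen ratio. With $m$ such groups, it can set the ratio to accuracy $1/m$, which is adequate until the accumulated variance reaches $m^2$. Each group has probability about $1/m$, so the floor caps its variance at about $K/m$. The two limits meet at $m=K^{1/3}$. Lemma B.3, the main step of the upper bound, shows that no distribution allows more.

**Theorem 3.6** (Risk). *As $\pi_{\min}\to0$,*

$$\sup\frac{\mathbb E\mathcal E^2}{\mathbb EM^2}=\Big(\frac{k+2}6+o(1)\Big)L .$$

The lower bounds in both theorems hold for the mean reward, with finitely many contexts and batches and with $r=0$. In the risk construction for $k=1$, the limiting weight lies in $(0,1)$, so clipping it to $[0,1]$ does not help. The excess risk there comes from a rare event, which also carries almost all of the labeled-only risk. The miscalibration for $z<2k/3$, by contrast, occurs with probability tending to one.

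These extremal policies are built for the purpose, and the constants describe small floors. Proposition 2.1 gives the size of the effect for one standard policy at a conventional floor.

We now remove the hindsight. The **forward-tuned estimator** $\hat\theta_T^{\rm F}$ solves (2) with the weight in round $t$ set to $\hat\lambda_{t-1}$ for $t>\lceil\sqrt T\rceil$, and to zero earlier.

**Theorem 3.7** (Forward tuning). *In any design, let $(F,V)$ be any subsequential limit in law of $(\sqrt Tc^\top(\hat\theta^{\rm F}_T-\theta^*),V_T)$. Then $\mathbb EF=0$ and*

$$\mathbb EF^2=\mathbb ER\le\inf_{\lambda\in\mathbb R^k}\mathbb E(M-\lambda^\top U)^2\le\mathbb EM^2 .$$

*For $x\ge1$, both $\mathbb P(F^2/R\ge x)$ and $\mathbb P(M^2/v\ge x)$ are at most $5(L+1)\sqrt{1+x}\,e^{-x/2}$.*

*If $T^{-1}\sum_t\mathbb E|\pi_t(a)-\bar\pi(a\mid X_t)|\to0$ for a fixed policy $\bar\pi$, then the forward-tuned and PPAI estimates of $c^\top\theta^*$ differ by $o_p(T^{-1/2})$.*

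The last condition is implied by policy convergence, so forward tuning gives up nothing to first order in that case. Without convergence, $F/\sqrt R$ need not be normal, but it obeys the same tail bound as the labeled-only statistic.

# A. Proofs of Main Results

## A.1. Proof of Proposition 2.1

*Proof.* By Lemma B.4, the weighted reward sum of cell $(i,h)$, scaled by $\sqrt{2k/T}$, converges to

$$M_{ih}=\xi_{ih}+\sqrt{v_{ih}-1}\,\xi'_{ih}.$$

Here all $\xi,\xi'$ are independent standard normals, and $v_{ih}$ equals $v_+$ if $\xi_{ih}>0$ and $v_-$ otherwise. The matrix $W$ is diagonal, and $\lambda_i=(v_{i,1}-v_{i,-1})/(v_{i,1}+v_{i,-1})$. Hence $\mathcal E=(2k)^{-1/2}\sum_i\mathcal E_i$, with i.i.d. terms

$$\mathcal E_i=(1-\lambda_i)M_{i,1}+(1+\lambda_i)M_{i,-1}.$$

Put $s=v_++v_-$. Given that $\xi_{i,1}$ and $\xi_{i,-1}$ have the same sign, $\mathcal E_i$ has mean $0$ and second moment $s+2\kappa^2$. Given opposite signs, it has mean $2\delta\kappa$ and second moment $(1-\delta^2)(s-2\kappa^2)$. So $\mathcal E_i$ has mean $\delta\kappa$ and variance $s(1-\delta^2/2)$. Since $\mathbb EM^2=s/2$, both formulas follow.

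As $k\to\infty$, we have $\mathcal E\to\infty$ in probability while $R\le v\le v_-$. The central limit theorem and the law of large numbers give $M/\sqrt v\to\mathcal N(0,1)$. $\square$

## A.2. Proof of Theorem 3.4 and Corollary 3.5

*Proof.* Cauchy–Schwarz gives $Z^2\le Q$. By Lemma B.1, $(S,V)$ satisfies (7) and $V\in\mathcal V$. Apply Lemma B.3 with $n=k+1$ and then Lemma B.2. This proves (3), and taking $x=zL$ gives the upper bound in (ii).

For the lower bound, use Lemma B.5 with $k'=k$ and $Y(a)=Y^\circ$. Conditionally on its event $\mathcal B$, with probability tending to one,

$$Z^2\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\Big(y+\frac{2k}3\Big)L .$$

If $z<2k/3$, take $y=0$, so that $\mathbb P(\mathcal B)=1$, and take $\varepsilon$ small. Otherwise, any $y>z-2k/3$ gives $\mathbb P(Z^2\ge zL)\ge K^{-y/2+o(1)}$. Letting $y\downarrow z-2k/3$ proves (ii).

The supremum in (ii) tends to one for $z<2k/3$ and to zero for $z>2k/3$, which gives the corollary. $\square$

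## A.3. Proof of Theorem 3.6

*Proof.* **Upper bound.** Let $\rho^2=\beta^\top W^{-1}\beta/v$ with $\rho\in[0,1)$, and put $u=(\rho^2,-\lambda(V)^\top)^\top$. Then $\mathcal E=(1-\rho^2)M+u^\top S$ and $u^\top Vu=v\rho^2(1-\rho^2)$. Therefore

$$|\mathcal E|\le|M|+\sqrt{v\rho^2(1-\rho^2)Q}. \tag{4}$$

We first improve (3) on the set $\mathcal U=\{V\in\mathcal V:1-\rho^2\ge1/L\}$. For $V\in\mathcal U$, Cauchy–Schwarz and the Schur complement formula give

$$V\succeq(1-\rho)\operatorname{diag}(v,W)\succeq\frac{\operatorname{diag}(v,W)}{2L},\qquad \det V\le v\det W .$$

Apply Lemma B.3 separately to the block $v$, with $n=1$, and the block $W$, with $n=k$. Let $P_1,P_2$ be independent copies of the resulting matrices, and set $P=\operatorname{diag}(P_1,P_2)/(2L)$. Then (8) holds on $\mathcal U$ with $\Lambda=C_kL^{3(k+1)/2}K^{(k-1)/3}$. Lemma B.2 yields

$$\mathbb P(Q\ge x,\ V\in\mathcal U)\le C_k(Lx)^{2(k+1)}K^{(k-1)/3}e^{-x/2}. \tag{5}$$

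Lemma B.1 gives $v\le K\,\mathbb Ev$. So for any event $\mathcal A$ and any $x_0\ge1$,

$$\mathbb E[vQ1_{\mathcal A}]\le\mathbb Ev\,\Big(x_0+K\int_{x_0}^\infty\mathbb P(Q\ge x,\mathcal A)\,dx\Big).$$

For $\mathcal A=\{V\in\mathcal U\}$, take $x_0=2(1+\frac{k-1}3)L+C'\log L$, with $C'$ large in terms of $k$. By (5), the integral term is at most one for large $L$. Thus

$$\mathbb E[vQ1_{\{V\in\mathcal U\}}]\le\Big(\frac{2(k+2)}3L+O(\log L)\Big)\mathbb Ev.$$

The same argument with (3) gives $\mathbb E[vQ]=O(L)\,\mathbb Ev$. The factor $\rho^2(1-\rho^2)$ is at most $1/4$ on $\mathcal U$ and at most $1/L$ outside it. Hence

$$\mathbb E[v\rho^2(1-\rho^2)Q]\le\Big(\frac{k+2}6L+O(\log L)\Big)\mathbb Ev .$$

Since $\mathbb EM^2=\mathbb Ev$, Minkowski's inequality in (4) bounds the risk ratio by $\frac{k+2}6L+O(\sqrt L)$. All implied constants depend only on $k$.

**Lower bound.** Apply Lemma B.5 with $k'=k-1$ and $y\in(0,2)$. Keep its predictors $f_1,\dots,f_{k-1}$ and its policy on strata $0,\dots,k-1$. That policy uses only contexts and actions, so we are free to define

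$$Y(a)=\sigma1_{\{I=k\}},\qquad f_k=\sigma1_{\{I=k\}}+\gamma Y^\circ ,$$

with $\gamma>0$ chosen below. The reward and the predictors are linearly independent, so Assumption 3.3 holds.

On stratum $k$, use propensity $1/2$, except that on $\mathcal B$ the propensity is $\pi_{\min}$ during the second half. Then $v$ equals $\bar v:=(1+K/2)/(k+1)$ on $\mathcal B$ and $2/(k+1)$ otherwise. Choose $\gamma^2=\bar v/\ell^*$.

Minimizing $\omega(\lambda)^\top V\omega(\lambda)$ over $\lambda_1,\dots,\lambda_{k-1}$ leaves $(1-\lambda_k)^2v+\lambda_k^2\gamma^2R^\circ$. It follows that

$$\lambda_k=\frac v{v+\gamma^2R^\circ}\in(0,1),\qquad \mathcal E=(1-\lambda_k)M-\lambda_k\gamma\,\mathcal E^\circ .$$

Given the Gaussian variables of strata $0,\dots,k-1$, we have $M\sim\mathcal N(0,v)$, so the cross term in $\mathcal E^2$ has mean zero. On $\mathcal B\cap\{R^\circ\le(1+\varepsilon)\ell^*\}$ we have $\lambda_k\ge1/(2+\varepsilon)$. Lemma B.5 now gives

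$$\mathbb E\mathcal E^2\ge(1-o(1))\,\mathbb P(\mathcal B)\,\bar v\,\ell^*\frac{(1-\varepsilon)^2}{(2+\varepsilon)^2}.$$

Also $\mathbb EM^2\le\mathbb P(\mathcal B)\bar v+1$, and $\mathbb P(\mathcal B)\bar v=K^{1-y/2+o(1)}\to\infty$. Letting $\varepsilon\downarrow0$ and $y\uparrow2$ gives the constant $\frac14\big(2+\frac{2(k-1)}3\big)=\frac{k+2}6$. $\square$

## A.4. Proof of Theorem 3.7

*Proof.* By (6), all $\Sigma_t$ and $V_t$ lie in a compact convex set of positive definite matrices that does not depend on $T$. On this set $\lambda(\cdot)$ is bounded and Lipschitz.

Replace $\hat\lambda_{t-1}$ by $\lambda(V_{t-1})$ whenever they differ by more than one. The resulting weights are predictable and bounded. By Lemma B.1(i), they differ from $\lambda(V_{t-1})$ by $o_p(1)$ uniformly over $t>\lceil\sqrt T\rceil$, and with probability tending to one no replacement occurs.

Put $\omega_t=\omega(\lambda(V_t))$, with $\omega_0=\omega(0)$. Lemma B.1(ii), the martingale isometry and bounded convergence give

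$$\sqrt Tc^\top(\hat\theta^{\rm F}_T-\theta^*)=F_T+o_p(1),\qquad F_T=T^{-1/2}\sum_{t\le T}\omega_{t-1}^\top D_t .$$

The first $\lceil\sqrt T\rceil$ rounds contribute variance $O(T^{-1/2})$ and are absorbed in the remainder.

We compute the variance by the follow-the-leader argument (Hazan et al., 2007). The minimizing properties of $\omega_t$ and $\omega_{t-1}$ imply

$$\omega_t^\top\Sigma_t\omega_t\le tR(V_t)-(t-1)R(V_{t-1})\le\omega_{t-1}^\top\Sigma_t\omega_{t-1}.$$

Since $\|V_t-V_{t-1}\|=O(1/t)$, the outer terms differ by $O(1/t)$. The predictable variance of $F_T$ is therefore $R(V_T)+O(T^{-1}\log T)$.

The proof of Lemma B.1(iii), applied to $F_T$, gives $\mathbb EF=0$, $\mathbb EF^2=\mathbb ER$ and $\mathbb Ee^{uF-u^2R/2}\le1$ for all real $u$. For each fixed $\lambda$,

$$\mathbb ER\le\mathbb E\,\omega(\lambda)^\top V\omega(\lambda)=\mathbb E(M-\lambda^\top U)^2.$$

For the tail bound, note that $R(V_0)\le R\le K^2R(V_0)$. Take $P=e^{2i}R(V_0)$ with $i$ uniform on $\{0,\dots,\lfloor L\rfloor\}$. Then (8) holds with $n=1$ and $\Lambda=e(L+1)$. Lemma B.2 gives the claim because $e^{3/2}<5$. The pair $(M,v)$ is treated identically.

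Finally, suppose the policy satisfies the stated convergence condition. By (6) and Cauchy–Schwarz, $T^{-1}\sum_t\mathbb E\|\Sigma_t-\bar V\|\to0$ for a deterministic $\bar V$. Hence $V_t\to\bar V$ in probability, uniformly over $\varepsilon T\le t\le T$, for each $\varepsilon>0$. Both scaled errors then equal $\omega(\lambda(\bar V))^\top S_T+o_p(1)$. $\square$

# B. Lemmas

Let $G^\circ=(0,G_1,\dots,G_k)^\top$. Since $\mathbb EG_0=0$, the vectors $G$ and $G^\circ$ have the same mean. Direct calculation gives

$$\Sigma_t=\operatorname{Cov}(G)+\frac TN\operatorname{Cov}(G^\circ)+\mathbb E\Big[\Big(\frac1{\pi_t(a\mid X,\mathcal H_{t-1})}-1\Big)GG^\top\Big], \tag{6}$$

where the expectation is over a fresh $(X,Y(a))$. Define

$$V_0=\operatorname{Cov}(G)+r\operatorname{Cov}(G^\circ)+K^{-1}\mathbb EGG^\top,\qquad \mathcal V=\{V_0+\mathbb E[\psi GG^\top]:0\le\psi\le K-1\},$$

where $\psi$ ranges over measurable functions of $X$. The set $\mathcal V$ is convex, and it is compact by weak-* compactness of the set of $\psi$. Each of its members satisfies $V_0\preceq V\preceq K^2V_0$.

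**Lemma B.1** (Linearization and limits). *In any design:*

*(i) $\max_{\sqrt T\le t\le T}\|\hat V_t-V_t\|\to0$ in probability.*

*(ii) Suppose round $t$ of (2) uses a weight $\lambda^{(t)}$. Assume the weights are either all equal and $O_p(1)$, or predictable and uniformly bounded. Then the solution satisfies*

$$\sqrt Tc^\top(\hat\theta-\theta^*)=T^{-1/2}\sum_t\omega(\lambda^{(t)})^\top D_t+o_p(1).$$

*(iii) Almost surely $V\in\mathcal V$ and $v\le K\,\mathbb Ev$. Moreover $\mathbb ES=0$, $\mathbb ESS^\top=\mathbb EV$, and*

$$\mathbb E\exp\big(u^\top S-\tfrac12u^\top Vu\big)\le1\quad\text{for every fixed }u. \tag{7}$$

*Proof.* (i) For martingale differences $\eta_s$ with $\mathbb E\eta_s^2\le C$, the Hájek–Rényi inequality gives

$$\mathbb P\Big(\max_{t\ge t_0}\Big|\frac1t\sum_{s\le t}\eta_s\Big|>\varepsilon\Big)\le\frac{2C}{\varepsilon^2t_0}.$$

Each $\Delta_{s,i}(\theta)$ is affine in $\theta$, and its coefficients have uniformly bounded fourth moments. Apply the inequality to these coefficients and their pairwise products, centered at their conditional means. Uniformly over $t\ge\sqrt T$, the estimates of $J$ and $\theta^*$ are consistent, the averaged products are $O_p(1)$, and $t^{-1}\sum_{s\le t}D_sD_s^\top-V_t=o_p(1)$. This proves (i).

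(ii) The slope of $\Delta_{t,0}$ has conditional mean $-J$. The slopes of $\Delta_{t,i}$ for $i\ge1$ have conditional mean zero. Under either condition on the weights, the left side of (2), divided by $T$, has slope $-J+o_p(1)$ and value $O_p(T^{-1/2})$ at $\theta^*$. Solving this linear equation proves (ii).

(iii) Assumption 3.1 gives $1/K\le1/\pi_t-1\le K-1$. By (6) and convexity, $V_T-(T/N-r)\operatorname{Cov}(G^\circ)\in\mathcal V$, so $V\in\mathcal V$. The top-left entry $v_0$ of $V_0$ is at least $\mathbb EG_0^2$. Hence $v_0\le v\le Kv_0$.

Burkholder's inequality bounds $\mathbb E\|S_T\|^4$ uniformly in $T$. So the identities $\mathbb ES_T=0$ and $\mathbb ES_TS_T^\top=\mathbb EV_T$ pass to the limit.

For (7), we use the function $\chi(x)=\log(1+x+x^2/2)$, as in Catoni (2012). It satisfies $|\chi'(x)-1|\le x^2$, and hence $|\chi(x)-x|\le|x|^3/3$. With $x_t=u^\top D_t/\sqrt T$,

$$\mathbb E[e^{\chi(x_t)}\mid\mathcal H_{t-1}]=1+\frac{u^\top\Sigma_tu}{2T}\le\exp\Big(\frac{u^\top\Sigma_tu}{2T}\Big).$$

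Thus $\mathbb E\exp(\sum_t\chi(x_t)-\frac12u^\top V_Tu)\le1$. Since $\mathbb E\sum_t|x_t|^3\to0$, Fatou's lemma for convergence in law gives (7). $\square$

**Lemma B.2** (Mixtures). *Let $(S,V)$ satisfy (7) in dimension $n$, and let $\mathcal U$ be a measurable set of positive definite matrices. Suppose a random positive semidefinite matrix $P$ satisfies*

$$\mathbb E_P\Big[1_{\{P\preceq V'\}}\sqrt{\det P/\det V'}\Big]\ge1/\Lambda\quad\text{for every fixed }V'\in\mathcal U. \tag{8}$$

*Then for $x\ge1$,*

$$\mathbb P(S^\top V^{-1}S\ge x,\ V\in\mathcal U)\le\Lambda(1+x)^{n/2}e^{(1-x)/2}.$$

*Proof.* For a fixed invertible $P$, integrate (7) over $u\sim\mathcal N(0,xP^{-1})$ to get

$$\mathbb E\bigg[\sqrt{\frac{\det(P/x)}{\det(V+P/x)}}\exp\Big(\tfrac12S^\top(V+P/x)^{-1}S\Big)\bigg]\le1 .$$

This also holds trivially for singular $P$. Suppose $P\preceq V$ and $S^\top V^{-1}S\ge x$. Then $V+P/x\preceq(1+1/x)V$, and $x^2/(1+x)\ge x-1$. So the integrand is at least

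$$(1+x)^{-n/2}\sqrt{\det P/\det V}\;e^{(x-1)/2}.$$

Average over $P$, drawn independently of $(S,V)$, and use (8). $\square$

**Lemma B.3** (A random minorant). *Let $G\in\mathbb R^n$ have mean $\mu$ and a finite, nonsingular second moment matrix. Let $K\ge3$ and $V_0\succeq\operatorname{Cov}(G)+K^{-1}\mathbb EGG^\top$. There is a random matrix $P$ for which (8) holds on $\{V_0+\mathbb E[\psi GG^\top]:0\le\psi\le K-1\}$ with*

$$\Lambda=C_nL^nK^{(n-1)/3}.$$

*Proof.* The statement is invariant under linear changes of coordinates, so assume $V_0=I$. Then $\mathbb E|G-\mu|^2\le n$, and every $V$ in the class satisfies $I\preceq V\preceq K^2I$. Here $|\cdot|$ is the Euclidean norm.

Let $b$ be a random nonzero vector with law

$$\frac1{2n}\sum_{j=1}^n\delta_{e_j}+\frac1{2n}\mathbb E\big[|G-\mu|^2\,1_{\{G\ne0\}}\,\delta_G\big],$$

with any remaining mass placed at $e_1$. This law does not depend on $V$. Now fix $V=I+\mathbb E[\psi GG^\top]$ and write $\|b\|_*=|V^{-1/2}b|$.

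*Step 1: one direction.* We claim that whenever $u^\top Vu=1$ and $u^\top\mu=0$,

$$\mathbb E\frac{|u^\top b|}{\|b\|_*}\ge\frac{K^{-1/3}}{2n\sqrt{8n}}. \tag{9}$$

If $|u|\ge K^{-1/3}$, the coordinate vectors already give (9), because $\|e_j\|_*\le1$.

Otherwise $|u|^2<K^{-2/3}\le1/2$, and so $\mathbb E[\psi(u^\top G)^2]\ge1/2$. Also $\mathbb E[\psi\|G\|_*^2]=\operatorname{tr}(I-V^{-1})\le n$. With the convention $0/0=0$, Hölder's inequality gives

$$\frac12\le\Big(\mathbb E\frac{\psi|u^\top G|^3}{\|G\|_*}\Big)^{2/3}n^{1/3}.$$

Since $u^\top G=u^\top(G-\mu)$, we have $\psi(u^\top G)^2\le K|u|^2|G-\mu|^2\le K^{1/3}|G-\mu|^2$. Therefore

$$\mathbb E\Big[|G-\mu|^2\frac{|u^\top G|}{\|G\|_*}\Big]\ge\frac{K^{-1/3}}{\sqrt{8n}},$$

which proves (9).

*Step 2: a basis.* Let $b_1=\mu$, or $b_1=e_1$ if $\mu=0$. Let $b_2,\dots,b_n$ be independent copies of $b$. The vectors $y_j=V^{-1/2}b_j/\|b_j\|_*$ have unit length, so

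$$|\det(y_1,\dots,y_n)|=\prod_{j=2}^n\operatorname{dist}\big(y_j,\operatorname{span}(y_1,\dots,y_{j-1})\big).$$

Given $b_1,\dots,b_{j-1}$, choose a unit vector $z$ orthogonal to $y_1,\dots,y_{j-1}$, and set $u=V^{-1/2}z$. Then $u^\top Vu=1$ and $u^\top\mu=0$. The $j$th factor is at least $|z^\top y_j|=|u^\top b_j|/\|b_j\|_*$. Successive conditioning and (9) give

$$\mathbb E|\det(y_1,\dots,y_n)|\ge(2n\sqrt{8n})^{-(n-1)}K^{-(n-1)/3}.$$

*Step 3: scales.* Draw $i_1,\dots,i_n$ independently and uniformly from $\{0,\dots,\lfloor L\rfloor\}$. Put

$$p_j=\frac{e^{i_j}b_j}{\sqrt n\,|b_j|},\qquad P=\sum_jp_jp_j^\top.$$

The law of $P$ does not depend on $V$. We have $\|b_j\|_*/|b_j|\in[1/K,1]$. So, given the $b_j$, with probability at least $(L+1)^{-n}$ every $\sqrt n\|p_j\|_*$ lies in $(1/e,1]$. On that event $\operatorname{tr}(V^{-1}P)\le1$, which implies $P\preceq V$, and

$$\sqrt{\det P/\det V}=|\det(y_1,\dots,y_n)|\prod_j\|p_j\|_*\ge(e\sqrt n)^{-n}|\det(y_1,\dots,y_n)|.$$

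Taking expectations and using Step 2 proves the lemma. $\square$

The lower bounds use a **cell model**. The context is $X=(I,H,\sigma)$, with independent components that are uniform on finite sets and $\sigma\in\{\pm1\}$. A *stratum* is a value of $I$, and a *cell* is a value of $(I,H)$. Each cell has the same probability $p$. The reward and the predictors equal $\sigma$ times a function of the cell. We take $\phi\equiv1$, $c=1$ and $r=0$. Then $\theta^*=0$ and $G=\sigma\,G_{IH}$ for fixed vectors $G_{ih}$.

**Lemma B.4** (Batched limits). *In a cell model, split the rounds into finitely many batches with fixed proportions $\alpha_j$. Let $q_{jih}$ be the propensity in batch $j$ and cell $(i,h)$. Define*

$$\tau_{jih}=\frac{\alpha_jp}{q_{jih}},\qquad \xi^T_{jih}=(T\tau_{jih})^{-1/2}\sum_{t\in\text{batch }j}w_t\sigma_t1_{\{(I_t,H_t)=(i,h)\}} .$$

*Suppose each $q_{jih}$ is a fixed function of the earlier batches' $\xi^T$ that takes finitely many values and is continuous Lebesgue-almost everywhere. Then the $\xi^T_{jih}$ converge jointly to independent standard normals $\xi_{jih}$, and*

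$$S=\sum\sqrt{\tau_{jih}}\,\xi_{jih}G_{ih},\qquad V=\sum\tau_{jih}G_{ih}G_{ih}^\top,$$

*where the propensities are evaluated at the limiting variables.*

*Proof.* Given the past, the rounds of a batch are i.i.d. under one of finitely many laws. Under each law, the cell sums are centered and uncorrelated, and their variances tend to one. The multivariate central limit theorem and induction over batches give the joint limit. The unlabeled data contribute variance $O(T/N)\to0$. The continuous mapping theorem completes the proof. $\square$

For the last lemma, let $m=\lfloor K^{1/3}/L\rfloor$. Take the cell model with $I\in\{0,\dots,k\}$ and $H\in m^{-1}\mathbb Z\cap[-1,1]$. Fix $k'\in\{0,\dots,k\}$ and $y\ge0$, not both zero. Define

$$Y^\circ=\sigma1_{\{I=0\}}+H\sigma1_{\{1\le I\le k'\}},\qquad f_i=\sigma1_{\{I=i\}}\quad(1\le i\le k'),\qquad \ell^*=\Big(y+\frac{2k'}3\Big)L .$$

Let $\mathcal E^\circ$ and $R^\circ$ be the values of $\mathcal E$ and $R$ for the reward $Y^\circ$ and these $k'$ predictors.

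**Lemma B.5** (Steering). *For large $K$, there is a policy on strata $0,\dots,k'$ that satisfies Assumption 3.1 and the conditions of Lemma B.4, and uses only the contexts and actions in those strata. There is also an event $\mathcal B$ such that, for every $\varepsilon>0$,*

$$\mathbb P\big(\mathcal E^\circ\ge(1-\varepsilon)\ell^*,\ R^\circ\le(1+\varepsilon)\ell^*\ \big|\ \mathcal B\big)\to1\quad\text{as }K\to\infty .$$

*If $y=0$, then $\mathcal B$ is the whole space. If $y>0$, it is a half-space in the first batch's variables, and $\mathbb P(\mathcal B)=K^{-y/2+o(1)}$.*

*Proof.* We work in the Gaussian limit of Lemma B.4, and $O_p$ refers to $K\to\infty$.

*Step 1: the schedule.* Let $s_j=L^6(1+1/L)^j$, and let $B$ be the largest integer with $s_B\le m^2$. Then $B+1\le L^2$ for large $K$, and

$$\ell:=\frac B{L+1}=\frac23L-O(\log L).$$

Put $\tau_0=s_0$ and $\tau_j=s_j-s_{j-1}$. Divide the first half of the experiment into equal batches $0,\dots,B$, and let the second half be one further batch. Unless stated otherwise, propensities take the default value $1/2$.

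Each stratum is run using its own data only, so the strata are independent in the limit. Because the predictors have disjoint supports, $\mathcal E^\circ$ and $R^\circ$ are sums of per-stratum contributions.

*Step 2: steering one stratum $i\in\{1,\dots,k'\}$.* In batch $j$, the policy selects one cell $h_j$ and gives it propensity $p/(2(B+1)\tau_j)$. This is at most $1/2$. For large $K$ it is at least

$$\frac1{6(k+1)L^2m^3}\ge\frac{L}{6(k+1)K}\ge\frac1K.$$

The selected cell contributes $\sqrt{\tau_j}\,\xi_j$ to the predictor sum. The $\xi_j$ are i.i.d. standard normal, because each cell is selected before its batch. Define

$$U_j=\sum_{l\le j}\sqrt{\tau_l}\,\xi_l,\qquad \bar h_j=\frac1{s_j}\sum_{l\le j}\tau_lh_l,$$

$$\mathcal E_j=\sum_{l\le j}(h_l-\bar h_j)\sqrt{\tau_l}\,\xi_l,\qquad R_j=\sum_{l\le j}\tau_l(h_l-\bar h_j)^2 .$$

Thus $\bar h_j$, $\mathcal E_j$ and $R_j$ are the weight, error and reported variance computed from the selected cells alone.

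Set $h_0=0$. For $j\ge1$, put $d_j=-U_{j-1}/s_{j-1}$, and let $h_j$ be the point of $m^{-1}\mathbb Z$ nearest to $\bar h_{j-1}+d_j$. If $|h_j|>1$, the policy selects cell $0$ but continues the recursion with the nominal $h_j$. This rule is continuous almost everywhere.

Write $u_j=h_j-\bar h_{j-1}$, so that $|u_j-d_j|\le1/m$ and $\bar h_j-\bar h_{j-1}=u_j\tau_j/s_j$. Then

$$\mathbb E\max_j|h_j|\le\sum_j\mathbb E|u_j|\le B(L^{-3}+1/m)\to0 .$$

So all $h_j$ lie in $[-1,1]$ with probability tending to one.

*Step 3: the accumulated bias.* Let $\nu_j=\tau_js_{j-1}/s_j=s_{j-1}/(L+1)$. Expanding the definitions gives $\mathcal E_0=R_0=0$ and

$$\mathcal E_j-\mathcal E_{j-1}=\nu_ju_j\big(d_j+\xi_j/\sqrt{\tau_j}\big),\qquad R_j-R_{j-1}=\nu_ju_j^2 .$$

The second identity is the recursive residual formula of Brown et al. (1975).

Let $\Gamma=\sum_{j=1}^B\nu_jd_j^2=(L+1)^{-1}\sum_{j<B}U_j^2/s_j$. The variables $U_j/\sqrt{s_j}$ are jointly normal with unit variances and squared correlations $(1+1/L)^{-|j-l|}$. Hence

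$$\mathbb E\Gamma=\ell,\qquad \operatorname{Var}\Gamma\le\frac{2B(2L+1)}{(L+1)^2}\le4\ell.$$

The rounding errors satisfy $\sum_j\nu_j(u_j-d_j)^2\le s_B/m^2\le1$. By Cauchy–Schwarz,

$$\sqrt{R_B}\le\sqrt\Gamma+1,\qquad \Big|\sum_j\nu_ju_jd_j-\Gamma\Big|\le\sqrt\Gamma.$$

Since $\nu_j\le\tau_j$, the martingale $\sum_j\nu_ju_j\xi_j/\sqrt{\tau_j}$ has variance at most $\mathbb ER_B\le(\sqrt\ell+1)^2$. Therefore

$$\mathcal E_B=\ell+O_p(\sqrt L),\qquad R_B\le\ell+O_p(\sqrt L). \tag{10}$$

*Step 4: the default cells.* The other batch–cell pairs of this stratum add terms $M'$ and $U'$ to the reward and predictor sums. Each has second moment at most $2$, because their variances $\tau_{jih}$ total at most $2$.

On the event that all $|h_j|\le1$, the stratum's full weight $\lambda_i$ is a weighted average of points of $[-1,1]$, and $|\lambda_i-\bar h_B|\le4/s_B$. Its full error is

$$\mathcal E_B+(\bar h_B-\lambda_i)U_B+M'-\lambda_iU'=\mathcal E_B+O_p(1).$$

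Evaluating its variance at the weight $\bar h_B$ shows that its reported variance is at most $R_B+8$. So (10) holds for the whole stratum.

*Step 5: stratum $0$.* If $y=0$, use the default propensity throughout. The stratum then adds $O_p(1)$ to both sums.

If $y>0$, give all its cells propensity $1/(2(B+1)(k+1)yL)$ in batch $0$, which is admissible for large $K$. That batch adds $\sqrt{yL}\,\zeta$ to $\mathcal E^\circ$ and $yL$ to $R^\circ$, where $\zeta$ is standard normal. The later batches add an independent normal variable of variance at most $2$ to $\mathcal E^\circ$, and at most $2$ to $R^\circ$.

Let $\mathcal B=\{\zeta\ge\sqrt{yL}\}$. This event has probability $K^{-y/2+o(1)}$ and is independent of the other strata. Summing the contributions of strata $0,\dots,k'$ proves the lemma. $\square$
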